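# Observational Equivalence of Discrete Feedback Models: A Characterization and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Two acyclic graphs generate the same distributions exactly when they have the same d-separations. For graphs with cycles this fails, so Markov equivalence does not settle which feedback structures can be told apart by observation. We settle the question for structural equation models with fully observed finite-valued variables, independent errors, and arbitrary equations that have a unique solution under every intervention. Call two graphs *observationally equivalent* if they generate the same distributions on every finite state space. We characterize this relation for all directed graphs, including those with two-cycles. After an explicit reduction that deletes redundant edges, two graphs are equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same parents for every vertex on a cycle. This can be decided in $O(n^5)$ time for $n$ vertices. In particular, no cycle that survives the reduction can be reversed, although every cycle can be reversed within a Markov equivalence class.

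## 1. INTRODUCTION

Basmann (1965), Stelzl (1986) and Lee and Hershberger (1990) studied when different systems of structural equations account for the same observations. For acyclic graphs with independent errors the answer is Markov equivalence (Verma and Pearl 1990, Frydenberg 1990). Richardson (1996) characterized Markov equivalence for cyclic graphs and gave a polynomial-time test, which Claassen and Mooij (2023) simplified and accelerated. His theorem shows that conditional independence does not determine the direction of a cycle, and need not determine which adjacencies are real.

A cyclic model, however, says more than its conditional independencies. Equivalence of the sets of distributions themselves has been studied for linear equations with Gaussian errors (Ghassami et al. 2020, Johnson and Semnani 2025) and with non-Gaussian errors (Lacerda et al. 2008, Drton et al. 2025, Dai et al. 2026). There too, cycles can be reversed unless one adds an assumption such as stability.

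For discrete variables and unrestricted equations, earlier work gives Markov properties (Pearl and Dechter 1996, Neal 2000, Forré and Mooij 2017, Ferradini et al. 2025), restrictions on the errors (Poole and Crowley 2013), and an entropy inequality (O. Richardson et al. 2024). To our knowledge, no published work characterizes when two such graphs generate the same distributions.

This paper gives that characterization for fully observed models that are uniquely solvable under all interventions. Section 2 defines the models, Section 3 states the theorem, and Section 4 gives the algorithm. The proofs are in the Appendix.

## 2. DISCRETE FEEDBACK MODELS

Graphs are directed and have a finite vertex set $V$. There is no edge from a vertex to itself, but $u\to v$ and $v\to u$ may both be present. Paths are directed unless stated otherwise.

**Definition:** Family, One-Way Edge, Cyclic Component

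The *family* of $v$ is $\mathrm{fam}(v)=\mathrm{pa}(v)\cup\{v\}$, and $v$ *sees* the members of its family. An edge $u\to v$ is *one-way* if $u$ does not see $v$. Two vertices are *adjacent* if an edge joins them. An *unshielded collider* is a triple $u\to v\leftarrow w$ with $u,w$ distinct and non-adjacent; its edges need not be one-way. A *cyclic component* is a strongly connected component with at least two vertices.

### 2.1 MECHANISMS AND DISTRIBUTIONS

Let $X_v$ take values in a nonempty finite set $\mathcal X_v$, and put $\mathcal X=\prod_v\mathcal X_v$. A *mechanism* for $v$ is a function $\mathcal X_{\mathrm{pa}(v)}\to\mathcal X_v$. The error term of a structural equation selects one mechanism.

**Definition:** Simple Repertoire

A *repertoire* $F$ for $G$ assigns to each $v$ a nonempty set $F_v$ of mechanisms. It is *simple* if, for every choice of $f_v\in F_v$, every $A\subseteq V$ and every $x_{V\setminus A}$, the equations $x_v=f_v(x_{\mathrm{pa}(v)})$, $v\in A$, have exactly one solution.

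This is the solvability condition of Halpern (2000), and of the simple models of Bongers et al. (2021).

Draw the mechanisms independently from distributions $\theta_v$ on $F_v$. Define the *kernel* $\kappa_v(x_v\mid x_{\mathrm{pa}(v)})=\theta_v\{f:f(x_{\mathrm{pa}(v)})=x_v\}$. The solution has distribution

$$P_\theta(x)=\prod_{v\in V}\kappa_v(x_v\mid x_{\mathrm{pa}(v)}),\tag{1}$$

and simplicity gives

$$\sum_{x_A}\prod_{v\in A}\kappa_v(x_v\mid x_{\mathrm{pa}(v)})=1\quad\text{for all }A\text{ and }x_{V\setminus A}.\tag{2}$$

**Definition:** Observational Equivalence

$M(G,\mathcal X)$ is the set of distributions (1) obtained from simple repertoires for $G$. We say that $G$ *generates* them. Graphs $G_1,G_2$ on $V$ are *observationally equivalent* if $M(G_1,\mathcal X)=M(G_2,\mathcal X)$ for every finite $\mathcal X$.

### 2.2 THE GLOBAL DIRECTED MARKOV CONDITION

By (2), the marginal of an ancestral set is the product of its kernels. Hence every d-separation in $G$ yields a conditional independence (Spirtes 1995, Forré and Mooij 2017).

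Conversely, every d-connection yields a dependence in some generated distribution. Extend a d-connecting path to a walk whose colliders are conditioned on and whose other vertices are not. Give each occurrence of a vertex its own $\pm1$ coordinate. Let sources of the walk be fair coins, let colliders multiply their two inputs, and let the other coordinates copy their input. This model is simple, and the two end coordinates are conditionally dependent.

Observational equivalence therefore implies Markov equivalence.

## 3. OBSERVATIONAL EQUIVALENCE FOR DIRECTED GRAPHS

### 3.1 THE ACYCLIC CASE

For an acyclic graph every repertoire is simple, and every kernel arises from a random mechanism. The generated distributions are thus those that factorize recursively, or equivalently satisfy the global Markov condition (Lauritzen et al. 1990). We use the following result.

**Acyclic Equivalence Theorem** (Verma and Pearl 1990, Frydenberg 1990). *Two acyclic graphs on $V$ are Markov equivalent if and only if they have the same adjacencies and the same unshielded colliders.*

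### 3.2 REAL AND VIRTUAL ADJACENCIES

In the graph $A\to B\rightleftarrows C$, no set d-separates $A$ from $C$. Richardson (1996) calls such a pair *virtually adjacent*: they have a common child that is an ancestor of one of them. This graph is Markov equivalent to a complete one.

It is not observationally equivalent to a complete graph. If $B$ takes a single value, (1) makes $A$ and $C$ independent. Only real adjacencies will appear in our theorem.

### 3.3 THE ORIENTATION OF CYCLES

Let $X\in\{-1,0,1\}$ and $Y,Z\in\{-1,1\}$. Put $q(0)=1$ and $q(\pm1)=-1$, and consider

$$X=E_XZ,\qquad Y=E_Y\,q(X),\qquad Z=E_ZY.$$

The errors are independent. $E_X$ equals $0,1,-1$ with probabilities $1/2,3/8,1/8$. Each of $E_Y,E_Z$ equals $1$ with probability $3/4$, and $-1$ otherwise. Since $E_X$ determines $q(X)$, this is a simple model on $X\to Y\to Z\to X$. With $p(0)=1/2$ and $p(\pm1)=1/4$, its distribution is

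$$P(x,y,z)=p(x)\Big(1+\frac{q(x)y}{2}\Big)\cdot\frac{1+yz/2}{2}\cdot\frac{1+xz/2}{2}.$$

**Proposition 1.** *The reversed cycle does not generate $P$ on this state space.*

*Proof.* The three displayed factors are kernels $\kappa(x\mid y)$, $\kappa(y\mid z)$, $\kappa(z\mid x)$ for the reversed cycle. Any other such factorization multiplies them by $a(x)/b(y)$, $b(y)/c(z)$ and $c(z)/a(x)$ for some positive $a,b,c$. Normalization makes each value of $b$ an average of $a$ with positive weights, and likewise $c$ of $b$ and $a$ of $c$. Comparing maxima shows that all three are the same constant. So the kernels are unique.

Suppose a simple model has these kernels. As $\kappa(y\mid z)$ depends on $z$, some mechanism for $Y$ is a bijection. A map of a two-element set to itself has exactly one fixed point only if it is constant. Hence $g\circ f$ is constant for every mechanism $f$ for $X$ and $g$ for $Z$, and so $\kappa(z\mid f(1))=\kappa(z\mid f(-1))$. The three values of $x$ give different kernels for $Z$, so every $f$ is constant. But $\kappa(x\mid y)$ depends on $y$. ∎

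Thus a factorization may be reversible, as in the setting of Everett and Fischer (2020), when the mechanisms are not.

The third value of $X$ matters. With three binary variables some vertex has only constant mechanisms, and both orientations generate exactly the Markov chains. This is why the definition of equivalence ranges over all state spaces.

### 3.4 REMOVABLE FEEDBACK

Some cycles have no observable consequence. For example, $X\rightleftarrows Y$ is equivalent to $X\to Y$.

**Definition:** Removable Set

Let $Z$ be a nonempty subset of a cyclic component $S$. An *outlet* of $Z$ is a vertex of $S\setminus Z$ with a parent in $Z$. The set $Z$ is *removable* if:

(i) it has at most one outlet;

(ii) $\mathrm{fam}(v)\setminus Z$ is the same set for every $v\in Z$, and for the outlet if there is one;

(iii) any two vertices of $Z$ with a common child in $S$ are adjacent;

(iv) $Z$ contains no cycle of one-way edges.

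To *remove the feedback through* $Z$, order $Z$ so that its one-way edges point forward. Then delete the backward edges within $Z$ and the edges from $Z$ to its outlet. No vertex of $Z$ lies on a cycle afterwards.

A graph is *reduced* if it has no removable set. Repeating the operation until the graph is reduced gives a *reduction* of it.

For example, take the cycle $P\to Y\to W\to P$ and add $P\to X$ and $X\rightleftarrows Y$. Then $\{X\}$ is removable with outlet $Y$, and the edge $X\to Y$ is deleted.

The last vertex $z$ in the order of a removable set has a child $v\in S$, and $\mathrm{fam}(v)\subseteq\mathrm{fam}(z)$. So a graph is already reduced if no two-cycle joins vertices with nested families. The graph $A\to X\rightleftarrows Y\leftarrow B$ is one example.

### 3.5 THE EQUIVALENCE THEOREM

**Observational Equivalence Theorem.** *Let $G_1,G_2$ be directed graphs on $V$, and let $R_1,R_2$ be any reductions of them. Then $G_1$ and $G_2$ are observationally equivalent if and only if:*

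**(E1)** *$R_1$ and $R_2$ have the same adjacencies.*

**(E2)** *$R_1$ and $R_2$ have the same unshielded colliders.*

**(E3)** *Every vertex that lies on a cycle in $R_1$ or in $R_2$ has the same parents in both.*

*If a condition fails, then on some finite state space one of the graphs has a simple repertoire such that, for Lebesgue-almost every $\theta$, the distribution $P_\theta$ is strictly positive and is not generated by the other graph.*

The cyclic components of a reduction, together with all edges into them, are therefore determined by the generated distributions. In particular they do not depend on the choices made in reducing.

The theorem compares sets of distributions. It does not say that each distribution reveals the cycles, since a model may ignore some of its edges. The state spaces used in the proof are very large.

The theorem also determines when d-separation exhausts the content of a graph.

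**Proposition 2.** *The following are equivalent.*

*(a) $G$ is observationally equivalent to an acyclic graph.*

*(b) The reductions of $G$ are acyclic.*

*(c) On every finite state space, $G$ generates every distribution that satisfies its global Markov condition.*

## 4. THE EQUIVALENCE ALGORITHM

**Input:** Two directed graphs on the same $n$ vertices.

**Output:** Whether they are observationally equivalent.

**A)** For each cyclic component $S$ of either graph, test whether $S$ itself is removable.

**B)** For each pair of distinct $y,z\in S$, start with $Z=\{z\}$. For each $v$ put into $Z$, add the children of $v$ in $S\setminus\{y\}$ and the symmetric difference of $\mathrm{fam}(v)$ and $\mathrm{fam}(y)$. Abandon the pair if this would add $y$ or a vertex outside $S$. Otherwise test (iii) and (iv) on the final set.

**C)** If a removable set was found, remove the feedback through it and return to A.

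**D)** When both graphs are reduced, check (E1)–(E3).

A set completed in B satisfies (i) and (ii). If some removable set contains $z$ and has outlet $y$, then B produces a subset of it, and (iii) and (iv) pass to subsets. So a removable set is found whenever one exists.

The pairs with a common child in each component can be tabulated in $O(n^3)$ time. Each pair $y,z$ then takes $O(n^2)$ time. Each removal decreases the number of vertices on cycles, so there are $O(n)$ rounds. The total time is $O(n^5)$.

## 5. APPENDIX

Sufficiency is proved in §5.1. For necessity, §5.2 shows that a graph which imitates a large part of an analytic family of distributions does so with one fixed collection of linear spaces. We then build a test family (§5.3), show that a reduced graph can imitate its own test only by using every edge on its cycles (§§5.4–5.5), and transfer this to an equivalent graph (§5.6).

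Expansion around the uniform distribution was used for acyclic models by Evans (2018). The exclusion of terms that close a causal loop resembles arguments of Oreshkov et al. (2012) and Baumeler and Wolf (2016).

### 5.1 SUFFICIENCY

**Lemma 1.** *Removing the feedback through a removable set does not change $M(G,\mathcal X)$.*

*Proof.* The new graph $G'$ is a subgraph of $G$, which gives one inclusion. For the other, take a simple model on $G$. Let $B$ consist of $Z$ and its outlet, if any, and let $Q$ be the common set in (ii). Put $\psi=\prod_{v\in B}\kappa_v$.

By (iii), each factor of $\psi$ depends on $x_Q$ and on pairwise adjacent vertices of $Z$. Let $z$ be last in the order. Its neighbours in $Z$ are its parents in $G'$, and are pairwise adjacent. Normalizing the product of the factors that contain $x_z$ gives a $G'$-kernel $\kappa'_z$, chosen arbitrarily where the normalizer is zero. The normalizer is again a function of $x_Q$ and of pairwise adjacent vertices. Continuing backwards,

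$$\psi=\kappa'(x_Q)\prod_{z\in Z}\kappa'_z,\qquad \kappa'=\sum_{x_Z}\psi .$$

Give the vertices of $Z$ fresh random mechanisms with kernels $\kappa'_z$. If there is no outlet, $\kappa'=1$ by (2). If $y$ is the outlet, give it the mechanism that solves the old equations of $B$ at $x_{Q\setminus\{y\}}$ and returns $x_y$. Its kernel is $\kappa'$. In either case the product (1) is unchanged.

It remains to check simplicity. The vertices of $Z$ now lie on no cycle, so we need only consider $A\subseteq S\setminus Z$. If $A$ omits the outlet, its equations are unchanged. If it contains the outlet, its solutions correspond bijectively to the old solutions for $A\cup Z$. ∎

Now assume (E1)–(E3). The cyclic components of $R_1$ and $R_2$ coincide. Fix an order on each such component $S$, and write $\mathrm{pa}(S)$ for its parents outside $S$. Form an acyclic graph $D_i$ from $R_i$ by making the parents of each $v\in S$ its predecessors in $S$ together with $\mathrm{pa}(S)$.

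The same adjacencies are added to both graphs. Unshielded colliders at vertices of cyclic components agree, because their parents agree. At any other vertex, the unshielded colliders are those of $R_i$ that no added edge shields. So $D_1$ and $D_2$ are Markov equivalent.

A distribution $P$ generated by $R_1$ factorizes according to $D_1$, hence according to $D_2$. Its conditional distribution of $X_S$ given $X_{\mathrm{pa}(S)}$ is $\prod_{v\in S}\kappa_v$. Keep the random mechanisms on the cyclic components. Give every other vertex its conditional kernel under $P$, given its parents in $R_2$. The result is a simple model on $R_2$ that generates $P$. Symmetry and Lemma 1 complete the proof of sufficiency.

### 5.2 SYSTEMS

Fix $\mathcal X$. Call a simple repertoire $F$ *positive* if it generates a strictly positive distribution. Then $P_\theta$ is strictly positive for every interior $\theta$.

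Let $L_v$ be the affine hull of the kernels obtainable from $F_v$. Equation (2) is affine in each kernel, so it holds for all choices $\kappa_v\in L_v$. Put

$$N(F)=\Big\{\prod_v\kappa_v:\ \kappa_v\in L_v,\ \kappa_v>0\Big\}.$$

**Lemma 2.**

*(a) For a positive repertoire $F$ there are analytic maps $P\mapsto\kappa_v(P)\in L_v$, defined on all strictly positive distributions, such that $P\in N(F)$ if and only if $P=\prod_v\kappa_v(P)$.*

*(b) Suppose an analytic family of strictly positive distributions, indexed by a connected open set, lies in $M(G',\mathcal X)$ for a set of parameters of positive measure. Then the whole family lies in $N(F')$ for one positive repertoire $F'$ for $G'$.*

*Proof.* (a) The positive elements of $L_v$ form a bounded, relatively open convex set. On it, $E_P\log\kappa$ has negative definite Hessian and tends to $-\infty$ at the boundary. Its unique maximizer $\kappa_v(P)$ is analytic in $P$, by the implicit function theorem.

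Suppose $P=\prod_v\kappa_v\in N(F)$. By (2), $\prod_v\kappa_v(P)$ is a distribution, so Gibbs' inequality gives $\sum_vE_P\log\kappa_v(P)\le\sum_vE_P\log\kappa_v$. Hence $\kappa_v=\kappa_v(P)$ for all $v$. The converse is immediate.

(b) There are finitely many repertoires, so a single $F'$ serves for a set of parameters of positive measure. The analytic identity in (a) holds on that set, and therefore everywhere. ∎

The map from $\theta$ to the kernels is affine, and its image affinely spans $\prod_vL_v$. So (b) has the following consequence for positive $F$:

$$P_\theta\in M(G',\mathcal X)\text{ for a set of }\theta\text{ of positive measure}\ \Longrightarrow\ N(F)\subseteq N(F')\text{ for some positive }F'\text{ for }G'.\tag{3}$$

From now on each $X_v$ is a string of $\pm1$ bits. Densities and inner products refer to the uniform distribution on $\mathcal X$.

Suppose $N(F)$ contains the uniform distribution. Averaging logarithms and applying Jensen's inequality shows that its factors are the uniform kernels. Hence

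$$T_v=\{\,|\mathcal X_v|\,\kappa-1:\kappa\in L_v\}$$

is a linear space. We call $T=(T_v)$ a *system* for $G$ and write $\bar T=\sum_vT_v$. The system *attains* a density if that density equals $\prod_vg_v$ with $g_v\in1+T_v$ and $g_v\ge0$. By compactness, limits of attained densities are attained.

Systems have three properties.

**(T1)** Each element of $T_v$ depends only on $X_{\mathrm{fam}(v)}$ and averages to zero over $X_v$.

**(T2)** If $A\ne\emptyset$ and $s_v\in T_v$ for $v\in A$, then $\prod_{v\in A}s_v$ is orthogonal to every function of $X_{V\setminus A}$.

To see this, apply (2) to $\prod_{v\in A}(1+\lambda_vs_v)$ and take the coefficient of $\prod\lambda_v$. In particular, if $u\ne v$, $s\in T_v$, and $\varphi$ depends on neither $X_u$ nor $X_v$, then $s\varphi\perp T_u$. The spaces $T_v$ are thus mutually orthogonal.

**(T3)** An analytic family of positive attained densities with $p_0=1$ can be written as $p_\epsilon=\prod_v(1+s_v(\epsilon))$, with $s_v(\epsilon)\in T_v$ analytic and $s_v(0)=0$. In particular, if $1+\epsilon t$ is attained for all small $\epsilon$, then $t\in\bar T$.

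This follows from Lemma 2(a).

A *character* is a product of bits. Its *part at $v$* is the product of those of its bits that belong to $X_v$. By (T1), a character is orthogonal to $T_v$ if its part at $v$ is trivial, or if it has a nontrivial part at a vertex that $v$ does not see.

**Lemma 3.** *Let $\Lambda$ be a group of characters, possibly with signs, that does not contain $-1$. Let $\Omega$ be the set where they all equal $1$, and suppose the uniform distribution on $\Omega$ is attained. Call $c_v$ a bound for $v$ if every nonnegative $g\in1+T_v$ has average at most $c_v$ on $\Omega$.*

*(a) If all nontrivial members of a subgroup are orthogonal to $T_v$, its index is a bound for $v$.*

*(b) If bounds satisfy $\prod_vc_v=|\Lambda|$, then for each $v$ some nonnegative $g_v\in1+T_v$ equals $c_v$ on $\Omega$.*

*Proof.* (a) Let the subgroup $\Lambda_0$ define $\Omega_0\supseteq\Omega$. Since $\sum_{\chi\in\Lambda_0}\chi=|\Lambda_0|1_{\Omega_0}$,

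$$E_\Omega\, g=|\Lambda|\langle g,1_\Omega\rangle\le|\Lambda|\langle g,1_{\Omega_0}\rangle=|\Lambda|/|\Lambda_0| .$$

(b) Take $g_v$ with $\prod_vg_v=|\Lambda|$ on $\Omega$. The inequalities $E_\Omega\log g_v\le\log E_\Omega g_v\le\log c_v$ sum to an equality, so each is an equality. ∎

We often add the following observation. If $g\ge0$ has mean $1$ and equals $2$ wherever a nontrivial character $\chi$ equals $1$, then $g=1+\chi$.

### 5.3 THE TEST REPERTOIRE

The test for $G$ is a tree of time series, with parameters $\tau$ and $h$. Each node of the tree is called a *copy*. A copy contains one bit of $X_v$ for each $v\in V$ and each time $1,\dots,\tau$.

A *signal* at $v$ is a product of a nonempty set of bits of $X_v$ from one copy. Its *time* is the latest time among those bits.

The root has height $h$. A copy $C$ of positive height has one child $C_\sigma$, of height one less, for each signal $\sigma$ in $C$. The value of $\sigma$ decides which of $C$ and $C_\sigma$ may read the other.

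Precisely, a *rule* for the bit of $X_v$ at time $t$ in $C$ is any function of the following information:

1. The bits of $X_{\mathrm{fam}(v)}$ in $C$ at times before $t$.
2. The bits of $X_{\mathrm{fam}(v)}$ in each child $C_\sigma$ such that $\sigma$ is a signal at a vertex of $\mathrm{fam}(v)$, its time is before $t$, and $\sigma=1$.
3. If $C=D_\sigma$ with $\sigma$ at a vertex of $\mathrm{fam}(v)$: the value of $\sigma$ and, when $\sigma=-1$, the bits of $X_{\mathrm{fam}(v)}$ in $D$.

Any choice of rules can be evaluated by *running* the root. To run $C$, go through its times in order. At time $t$, evaluate its bits, and then run each $C_\sigma$ for which $\sigma$ has time $t$ and value $1$. At the end, run the remaining children.

Every rule then reads only bits that have already been evaluated. This remains true when some variables are held fixed. So the rules for any $A\subseteq V$ have a unique solution.

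Taking $A=\{v\}$, each choice of rules for the bits of $X_v$ defines a mechanism. These mechanisms form a simple repertoire, the *test for $G$*. It generates the uniform distribution. A system *covers* the test if it attains every distribution that the test generates.

Call a character *admissible at $v$* if it lies in one copy, depends only on $X_{\mathrm{fam}(v)}$, and has a nontrivial part at $v$ that is strictly later than its other parts. The test can impose $\chi=\pm1$ for such a character: solve for its latest bit and make the other bits fair coins. Mixing the two choices and using (T3) gives one more property.

**(T4)** In a covering system, every admissible character lies in $\bar T$. If it is orthogonal to $T_u$ for all $u\ne v$, it lies in $T_v$.

### 5.4 FORCED EDGES

In §§5.4–5.5, $T$ is a system for $G$ that covers the test for the same graph $G$.

**Definition:** Forced Edge

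An edge $u\to v$ is *forced* if there are $m\ge1$ and $h_0$ with the following property. For all $\tau,h$, every covering system and every copy of height at least $h_0$, we have $\xi\eta\in T_v$ whenever $\xi,\eta$ are signals at $u,v$ in that copy, their times lie in $[m,\tau-m]$, and $\eta$ is at least $m$ later than $\xi$. A *forced path* is a path of forced edges.

We use one convention about times. Let $m,h_0$ serve for all edges already known to be forced. All signals are taken in copies of height at least $h_0$, with times in $[m,\tau-m]$. We write $\xi\ll\eta$ if $\eta$ is at least $2m|V|$ later than $\xi$.

To show that a further edge is forced, we start from two given signals. We place a bounded number of auxiliary bits before, between or after them, or in a child copy. Larger constants for the new edge make room for these bits.

**Lemma 4.**

*(a) One-way edges are forced.*

*(b) Suppose there is a forced path from $u$ to $v\ne u$. Let $\chi$ be a character whose parts on the path lie in one copy, and whose parts at $u$ and $v$ are signals $\xi\ll\eta$. Then $\chi\perp T_u$.*

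*(c) An edge $u\to v$ is forced if there is a forced path from $u$ to $v$.*

*Proof.* Part (a) follows from (T1) and (T4).

For (b), let the path be $u=v_0\to\dots\to v_k=v$, and let $\rho_i$ be the part of $\chi$ at $v_i$. Choose bits $b_i$ at $v_i$, for $0<i<k$, so that the times of $\xi,b_1,\dots,b_{k-1},\eta$ increase by at least $m$ at each step. We can arrange that $b_i$ does not have the same time as $\rho_i$. Then $b_i\rho_i$ is a signal no earlier than $b_i$.

Put $b_0=\xi$. We have $b_{i-1}b_i\rho_i\in T_{v_i}$ for $0<i<k$, and $b_{k-1}\eta\in T_v$. The product of these characters agrees with $\chi$ on the path. So (T2), applied to the vertices of the path, gives $\chi\perp T_u$.

Part (c) follows from (b) and (T4). ∎

**Definition:** Seed

A pair $(c,d)$ of vertices is a *seed* if $d$ does not see $c$, and either $c$ does not see $d$ or there is a forced path from $c$ to $d$.

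By (T1) and Lemma 4(b), a character in one copy with parts $\gamma\ll\delta$ at the vertices of a seed $(c,d)$ is orthogonal to both $T_c$ and $T_d$.

**Lemma 5.** *Let $v_1\to\dots\to v_k$ be a path, $k\ge2$, such that $v_k$ sees none of $v_1,\dots,v_{k-2}$. Let $B\subseteq\mathrm{fam}(v_1)$ and $B\not\subseteq\mathrm{fam}(v_k)$. Suppose that either*

*(a) $B=\{c,d\}$ for a seed $(c,d)$, or*

*(b) $B=\{w\}$, where $w$ is off the path and has a forced path to every $v_i$ that it sees.*

*Then $v_{k-1}\to v_k$ is forced.*

*Proof.* Extend the two given signals to signals $\xi_1\ll\dots\ll\xi_k$ at $v_1,\dots,v_k$. In case (a), let $\beta=\gamma\delta$ for bits $\gamma\ll\delta\ll\xi_1$ at $c,d$. In case (b), let $\beta\ll\xi_1$ be a bit at $w$.

The test generates the uniform distribution on $\Omega=\{\beta=\xi_1=\dots=\xi_k\}$. Its group $\Lambda$ consists of the $2^k$ products of an even number of $\beta,\xi_1,\dots,\xi_k$. Let $\Lambda_{v_i}$ be the subgroup that omits the factor $\xi_i$, and let $\Lambda_u=\Lambda$ for $u$ off the path.

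A member of $\Lambda_u$ can have a nontrivial part at $u$ only if $u\in B$ and the member contains $\beta$. We check that it is then orthogonal to $T_u$.

- If $u=d$, it has a nontrivial part at $c$, which $d$ does not see.
- If $u=c$, its part at $c$ is $\gamma$, and its part at $d$ is no earlier than $\delta$. The remark on seeds applies.
- If $u=w$, it also contains some $\xi_i$. Either (T1) or Lemma 4(b) applies.

So $2$ is a bound on the path and $1$ is a bound elsewhere. By Lemma 3, some nonnegative $g\in1+T_{v_k}$ equals $2$ on $\Omega$.

The only nontrivial member of $\Lambda$ that is a function of $X_{\mathrm{fam}(v_k)}$ is $\xi_{k-1}\xi_k$. Hence the projection of $\Omega$ on that family is the whole set $\{\xi_{k-1}=\xi_k\}$. It follows that $g=1+\xi_{k-1}\xi_k$. ∎

**Lemma 6.** *If a vertex of a cyclic component $S$ sees both members of a seed, then each member has a forced path, possibly of length zero, to every vertex of $S$.*

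*Proof.* Let $J$ be the set of vertices of $S$ that see both $c$ and $d$, and take $v\in J$. Then $v\ne d$. If $v=c$, the edge $d\to c$ is one-way and hence forced.

Otherwise take signals $\gamma\ll\delta\ll\eta$ at $c,d,v$. By (T4) and the remark on seeds, $\gamma\delta\eta\in T_v$. By (T2), $\gamma\eta\perp T_c$ and $\delta\eta\perp T_d$. So $c\to v$ and $d\to v$ are forced.

Finally, take a shortest path from $J$ to any other vertex of $S$. Lemma 5(a) applies to each of its initial segments, so the path is forced. ∎

### 5.5 RIGIDITY OF REDUCED GRAPHS

**Proposition 3.** *In a reduced graph, every edge on a cycle is forced.*

*Proof.* Let $S$ be a cyclic component. Let $U$ consist of the vertices of $S$ that have forced paths to all of $S$, and put $Z=S\setminus U$. By Lemma 4(c), every edge from $U$ into $S$ is forced. We assume $Z\ne\emptyset$ and derive a contradiction.

We start with three facts.

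**(F1)** No forced edge leads from $Z$ to $U$. Hence forced paths between vertices of $U$ stay in $U$.

**(F2)** If $z\in Z$ and $w\ne z$ have a common child in $S$, they are adjacent.

**(F3)** $Z$ contains no cycle of one-way edges.

The first follows from the definition of $U$. The other two follow from Lemma 6, since a non-adjacent pair is a seed, and so is $(c,d)$ when $d\to c$ lies on a cycle of one-way edges.

*Step 1: the components of $Z$.*

Write $\mathrm{ext}(v)=\mathrm{fam}(v)\setminus Z$. For an edge $z\to v$ with $z\in Z$ and $v\in S$,

$$\mathrm{ext}(v)\subseteq\mathrm{ext}(z).\tag{4}$$

Indeed, each $w\in\mathrm{ext}(v)$ is adjacent to $z$, either because $w=v$ or by (F2). If $z$ did not see $w$, then $z\to w$ would be a one-way edge into $U$, contrary to (F1).

If $U$ were empty, (4) would make $\mathrm{ext}$ constant on $S$, and $S$ would be removable. So $U\ne\emptyset$.

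Let $K$ be a connected component of $Z$, with directions ignored. Its outlets lie in $U$, and each $z\in K$ reaches an outlet through $K$. For any outlet $y$ reached in this way, take a shortest such path. By (4), $\mathrm{ext}(y)\subseteq\mathrm{ext}(z)$.

Suppose $w\in\mathrm{ext}(z)\setminus\mathrm{ext}(y)$. Either $w\in U$, or $w$ lies outside $S$ and sees nothing in $S$. Lemma 5(b) then forces the last edge of the path, contrary to (F1). Therefore $\mathrm{ext}(z)=\mathrm{ext}(y)$.

The two ends of an edge in $K$ reach a common outlet. So $\mathrm{ext}$ has one value $Q$ on $K$ and its outlets.

By (F2), all parents in $Z$ of an outlet of $K$ lie in $K$. If $K$ had only one outlet, it would be removable. So it has at least two.

*Step 2: paths that avoid an outlet.*

Fix $K$, and let $Y=\{u\in U:\mathrm{ext}(u)=Q\}$. This set contains the outlets of $K$, and its members all see each other. Call a member an *exit* if it has a child in $U\setminus Y$. We show that there are at least two exits.

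Otherwise choose $y\in Y$ so that no other member is an exit. Let $Z^*$ be the union of $Y\setminus\{y\}$ and all components of $Z$ on which $\mathrm{ext}=Q$.

A member of $Y\setminus\{y\}$ that has a child in a component of $Z$ is seen by the outlets of that component. Those outlets must lie in $Y$, so the component lies in $Z^*$. Thus $y$ is the only outlet of $Z^*$.

Each $v\in Z^*\cup\{y\}$ has $\mathrm{fam}(v)\setminus Z^*=(Q\setminus Y)\cup\{y\}$. Conditions (iii) and (iv) follow from (F1)–(F3), because all pairs in $Y$ are joined both ways. So $Z^*$ is removable, a contradiction.

We obtain a fourth fact.

**(F4)** For distinct $y,y'\in Y$, there is a forced path in $U\setminus\{y\}$ from $y'$ to a vertex $b\in Q\setminus Y$.

To construct it, go from $y'$ to an exit other than $y$, and then to a child in $U\setminus Y$. Follow a path in $U$ back towards $Y$, and stop just before it enters $Y$.

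*Step 3: links between copies.*

Some vertex of $K$ reaches two different outlets through $K$. Otherwise the outlet reached would be constant along edges, and hence on $K$. Choose such a vertex $z$ and paths through $K$ to distinct outlets,

$$z\to v_1\to\dots\to v_k=y,\qquad z\to v'_1\to\dots\to v'_l=y',$$

with $k+l$ least. By minimality the paths meet only at $z$, and neither has an edge that skips forward along it.

Take a signal $\sigma$ at $z$ in a copy $C$. Let $(C_{\rm in},C_{\rm out},e)$ be either $(C_\sigma,C,1)$ or $(C,C_\sigma,-1)$. The following claim also holds with the two paths exchanged.

**Claim.** *Let $\alpha$ be a signal at $y'$ in $C_{\rm in}$. Let $\xi_1\ll\dots\ll\xi_k$ be signals at $v_1,\dots,v_k$ in $C_{\rm out}$, later than $\sigma$ if $C_{\rm out}=C$. There are a character $\varphi$ of $X_{Q\setminus\{y,y'\}}$ and nonnegative $g_i\in1+T_{v_i}$ such that each $g_i$ equals $2$ on*

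$$\{\sigma=e,\ \ \varphi\alpha=\xi_1=\dots=\xi_k\}.\tag{5}$$

*This remains true, with the same $\varphi$, if any of $\alpha,\xi_1,\dots,\xi_k$ are negated.*

To prove the claim, take $b$ from (F4). Since $b\notin Y$, it sees no vertex of $K$, and some vertex $r$ belongs to exactly one of $Q$ and $\mathrm{ext}(b)$. In $C_{\rm in}$ choose a bit $\mu\gg\alpha$ at $b$. If $r\notin\{y,y'\}$, also choose there a bit $\rho\ll\alpha$ at $r$. Define $\varphi$ and $\Omega$ as follows.

- If $r\in\{y,y'\}$, let $\varphi=\mu$ and let $\Omega$ be (5).
- If $r\in Q\setminus\{y,y'\}$, let $\varphi=\rho\mu$ and let $\Omega$ be (5).
- If $r\notin Q$, let $\varphi=\mu$ and let $\Omega$ be (5) with the further equation $\mu=\rho$.

The test generates the uniform distribution on $\Omega$, because $v_1$ sees $z$ and all of $Q$.

By Lemma 3(a), $2$ is a bound for $z$, for each $v_i$, and for $b$ when $r\notin Q$. The product of these bounds is the order of the group of $\Omega$. We show that $1$ is a bound for every remaining vertex. Only $y'$, $r$ and $b$ need attention, and only group members with a nontrivial part at the vertex in question.

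*At $y'$.* The member contains $\alpha$. If it contains $\mu$, apply Lemma 4(b) to the path in (F4). Otherwise it contains $\rho$ and $r\notin Q$, so $y'$ does not see $r$.

*At $r\notin\{y,y'\}$.* The member contains $\rho$. If $r\in Q$ it also contains $\alpha$; if $r\notin Q$ it contains $\mu$ or $\alpha$. When $r\notin S$, use (T1). When $r\in U$, apply Lemma 4(b) to the appropriate one of the forced paths $r\to y'$, $r\to b$ and $r\to b\to y'$.

*At $b$, when $r\in Q$.* The member contains $\varphi\alpha$ and at least one $\xi_i$. So it has a nontrivial part at $r$ or in $K$. The vertex $b$ sees neither.

Lemma 3 now gives $g_i=2$ on $\Omega$. If $r\notin Q$, no $v_i$ sees $r$, so the equation $\mu=\rho$ may be dropped. Signs play no role in the argument. This proves the claim.

*Step 4: one of the paths has length at least two.*

Say $k\ge2$. We show that $v_{k-1}\to y$ is forced, contrary to (F1).

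Given $\xi_{k-1}\ll\xi_k$ in $C$, choose earlier bits $\sigma\ll\xi_1\ll\dots\ll\xi_{k-2}$. Choose bits $\xi'_1\ll\dots\ll\xi'_l$ at $v'_1,\dots,v'_l$ in $C_\sigma$. Apply the claim to the first path with $e=1$ and $\alpha=\xi'_l$, obtaining $g_i$. Apply it to the second path with $e=-1$ and $\alpha=\xi_k$, obtaining $g'_j$.

The vertices $v_2,\dots,v_k$ do not see $z$. So the conclusion for $g_2,\dots,g_k$ holds for both values of $\sigma$.

Let $A=\{v_1,\dots,v_k,v'_1,\dots,v'_l\}$. Fix any $x_{V\setminus A}$ with $\sigma=-1$, and any signs $e_1,\dots,e_l$. The set

$$\Omega'=\{\xi_1=\dots=\xi_k=e_1\xi'_1=\dots=e_l\xi'_l\}$$

occupies a fraction $2^{-(k+l-1)}$ of $\mathcal X_A$. The two characters supplied by the claim are now constants. We may therefore choose the signs in the claim so that $g_2,\dots,g_k,g'_1,\dots,g'_l$ all equal $2$ on $\Omega'$.

Apply (2) to these functions together with any nonnegative $g\in1+T_{v_1}$. It shows that $g$ has average at most $1$ on $\Omega'$. Averaging over $x_{V\setminus A}$ and the signs, $1$ is a bound for $v_1$ on

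$$\Omega=\{\sigma=-1,\ \xi_1=\dots=\xi_k\}.$$

The test generates the uniform distribution on $\Omega$. Use the bound $2$ for $z,v_2,\dots,v_k$, and $1$ elsewhere. Lemma 3 gives a nonnegative element of $1+T_y$ that equals $2$ on $\Omega$. Since $y$ sees none of $z,v_1,\dots,v_{k-2}$, this element is $1+\xi_{k-1}\xi_k$. So the edge is forced.

*Step 5: both paths have length one.*

We show that $z\to y$ is forced, again contrary to (F1).

Let $\sigma\ll\eta$ be given signals at $z,y$ in $C$, and choose a bit $\alpha$ at $y'$ in $C_\sigma$. The claim, applied to the two paths, gives characters $\varphi,\varphi'$ and elements $s\in T_y$, $s'\in T_{y'}$ with

$$s=\varphi\alpha\eta\ \text{ where }\sigma=1,\qquad s'=\varphi'\eta\alpha\ \text{ where }\sigma=-1.$$

Here we use that $1+s$ and $1+s'$ are nonnegative and average to $1$ over $X_y$ and $X_{y'}$ respectively.

Put $t_\pm=1_{\{\sigma=\pm1\}}\varphi\alpha\eta$. Then $t_+=s\,1_{\{\sigma=1\}}$ and $t_-=s'\varphi\varphi'1_{\{\sigma=-1\}}$. By (T2), $t_+\perp T_u$ for $u\notin\{y,z\}$, and $t_-\perp T_y$.

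The test generates $1+\epsilon t_+$. Hence $t_+=s_y+s_z$ with $s_y\in T_y$ and $s_z\in T_z$. The sum $t_++t_-$ does not depend on $X_z$, so it is orthogonal to $s_z$. Therefore

$$\|s_y\|^2=\langle s_y,t_+\rangle=\langle s_y,t_++t_-\rangle=\langle t_+,t_++t_-\rangle=\|t_+\|^2 .$$

So $t_+\in T_y$. By (T2), $T_z$ is orthogonal to $t_+\varphi\alpha=(1+\sigma)\eta/2$. It is also orthogonal to $\eta$, and hence to $\sigma\eta$. By (T4), $\sigma\eta\in T_y$.

Both cases are impossible, so $Z=\emptyset$. ∎

### 5.6 NECESSITY

By Lemma 1 we may work with $R_1$ and $R_2$. Make the following assumption.

**(H)** On every finite state space, every positive repertoire for either graph has $P_\theta$ generated by the other graph for a set of $\theta$ of positive measure.

Observational equivalence implies (H), and the failure of (H) gives the last assertion of the theorem. So it suffices to derive (E1)–(E3) from (H).

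Let $F$ be the test for $R_1$, with $\tau$ and $h$ large. Applying (3) twice gives $N(F)\subseteq N(F')\subseteq N(F'')$, where $F'$ is a repertoire for $R_2$ and $F''$ is one for $R_1$. Let $T'$ and $T$ be their respective systems. Both cover the test, and $\bar T'\subseteq\bar T$ by (T3). Graph terms below refer to $R_1$ unless stated otherwise.

**Conditions (E1) and (E2).** A *head* of $W\subseteq V$ is a member that sees all of $W$. For acyclic graphs, the sets with a head are those recorded by the characteristic imset of Studený et al. (2010).

If $W$ has a head in $R_1$, some admissible character has nontrivial parts exactly on $W$. It lies in $\bar T'$, so by (T1) the set $W$ has a head in $R_2$. The converse holds by symmetry. Sets of size two give (E1). Sets of size three that contain a non-adjacent pair give (E2).

**Edges on cycles.** By (T1), Proposition 3 and Lemma 4(b), two kinds of character are orthogonal to $\bar T$, and hence to $\bar T'$:

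- products of signals at two non-adjacent vertices;
- products $\gamma\delta$ of signals $\gamma\ll\delta$ at $c,d$, where $d\to c$ is a one-way edge on a cycle.

Let $\pi_u$ be the orthogonal projection on $T'_u$. Suppose $t,t'$ are admissible at $v,w$ respectively, and $tt'\perp\bar T'$. We claim that

$$\sum_u\langle t\,\pi_ut,\ t'\pi_ut'\rangle=\begin{cases}1&\text{if }v=w,\\0&\text{if }v\ne w.\end{cases}\tag{6}$$

The test generates $1+\epsilon t+\epsilon't'$ in the first case and $(1+\epsilon t)(1+\epsilon't')$ in the second. Factor this family as in (T3). The first derivatives of $s_u$ at zero are $\pi_ut$ and $\pi_ut'$. The mixed derivative gives

$$1_{\{v\ne w\}}\,tt'\ \in\ \bar T'+tt'-\sum_u(\pi_ut)(\pi_ut').$$

Taking the inner product with $tt'$ proves (6).

Let $\xi,\eta,\omega$ be signals at $u,v,w$ in one copy. Equation (6) yields two rules.

**Rule A.** Suppose $u\to v$ and $w\in\mathrm{fam}(v)\setminus\{u\}$. If $\xi$ and $\omega$ are earlier than $\eta$, and $\xi\omega\perp\bar T'$, then $\xi\eta\in T'_v$.

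Take $t=\xi\eta$ and $t'=\omega\eta$. Only the term of $v$ in (6) can be nonzero. By Cauchy–Schwarz, $\|\pi_vt\|=1$.

**Rule B.** Suppose $w\to u\to v$ with $w\ne v$, and $\omega,\xi,\eta$ have increasing times. If $\omega\xi\in T'_u$ and $\omega\eta\perp\bar T'$, then $\xi\eta\in T'_v$.

Take $t=\xi\eta$ and $t'=\omega\xi$. Equation (6) becomes $\langle t,\pi_ut\rangle=0$, and (T4) applies.

Now let $u\to v$ lie in a cyclic component $S$. We show that $\xi\eta\in T'_v$ for signals $\xi\ll\eta$ in the root copy, with room left for auxiliary bits.

*Case 1: some $w\in\mathrm{fam}(v)$ is not seen by $u$.* Either $u,w$ are non-adjacent, or $u\to w$ is a one-way edge on a cycle. Apply Rule A with $\omega\ll\xi$.

*Case 2: $\mathrm{fam}(v)\subsetneq\mathrm{fam}(u)$.* Take $w\in\mathrm{fam}(u)\setminus\mathrm{fam}(v)$. Either $v,w$ are non-adjacent, or $v\to w$ is a one-way edge on a cycle. Choose $\omega\ll\eta_0\ll\xi$, with $\eta_0$ at $v$. Both $\omega\eta_0$ and $\omega\eta$ are orthogonal to $\bar T'$. Rule A, applied to $w\to u$ and $v\in\mathrm{fam}(u)$, gives $\omega\xi\in T'_u$. Now apply Rule B.

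*Case 3: $\mathrm{fam}(v)=\mathrm{fam}(u)$.* Some $w\in\mathrm{fam}(v)\cap S$ has a different family. Otherwise $\mathrm{fam}(v)\cap S$ would be all of $S$, and $S$ would be removable. Choose $\xi\ll\omega\ll\eta$.

If $w$ does not see $u$, then $w\to u$ is a one-way edge on a cycle, and Rule A applies. If $w$ sees $u$, Cases 1 and 2 give $\xi\omega\in T'_w$ and $\omega\eta\in T'_v$. Then $\xi\eta\perp T'_u$ by (T2), and (T4) applies.

In every case (T1) shows that $u\to v$ is an edge of $R_2$. By symmetry, the two graphs have the same cyclic components, with the same edges inside them.

**Edges into cyclic components.** Suppose $a\notin S$ has an edge into $S$ in $R_1$ that is missing from $R_2$. By (E1), it is reversed in $R_2$. Since $S$ is a cyclic component of both graphs, all edges between $a$ and $S$ enter $S$ in $R_1$ and leave $S$ in $R_2$.

By (E2), $a$ is adjacent to every other parent of each of its children in $S$. Working backwards along edges, $a$ is adjacent to all of $S$ and to every other parent of $S$. In particular, $a$ sees all of $S$ in $R_2$.

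Suppose $c\to s\leftarrow d$ is an unshielded collider with $c,s\in S$. It occurs in both graphs, so $d\ne a$, and $d$ is adjacent to $a$. In $R_2$ this edge is $d\to a$, since $a\to d$ would put $a$ in $S$. Then $c\to a\leftarrow d$ is an unshielded collider of $R_2$ but not of $R_1$, contrary to (E2).

So there is no such collider, and $Z=S$ satisfies (i)–(iii) in $R_1$. As $R_1$ is reduced, $S$ contains a cycle of one-way edges, with vertex set $W$. The set $W\cup\{a\}$ has head $a$ in $R_2$. It has no head in $R_1$, because $a$ sees nothing in $W$ and no vertex of $W$ sees its successor on the cycle.

This contradiction and symmetry give (E3), and complete the proof of the theorem. ∎

### 5.7 PROOF OF PROPOSITION 2

Statements (a) and (b) are equivalent by Lemma 1 and (E3). A graph is Markov equivalent to its reductions, by Lemma 1 and §2.2. So (b) implies (c), by §3.1.

Conversely, suppose a reduction has a cyclic component $S$. Since $S$ is not removable, there are two cases.

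First, there may be an unshielded collider $c\to s\leftarrow d$ with $c,s\in S$. Then $c,d$ are virtually adjacent, so no set d-separates them (Richardson 1996). Let $X_c=X_d$ be a fair coin, and give every other variable a single value. This distribution satisfies the global Markov condition, but by (1) it is not generated.

Otherwise $S$ contains a cycle $w_1\to\dots\to w_k\to w_1$ of one-way edges. Make its variables binary and the others single-valued. Consider the distributions proportional to $\prod_i(1+\epsilon_ix_{w_i}x_{w_{i+1}})$, with $|\epsilon_i|<1$ and indices modulo $k$. They satisfy the global Markov condition, since a set that d-separates two vertices of the cycle meets both arcs between them.

If all of them were generated, one system would attain them all, by Lemma 2(b). Then (T3) and (T1) would give $x_{w_i}x_{w_{i+1}}\in T_{w_{i+1}}$ for every $i$. The product of these characters is $1$, contrary to (T2). So (c) fails in both cases. ∎
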